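# A Sharp Factor √3 Between the Certified and True Jitter Margins of a Velocity-Aided Hybrid Attitude Observer

Claude

*Autonomous unpublished manuscript*

**Abstract**—The hybrid attitude observer of Wang and Tayebi comes with a linear matrix inequality (LMI) that certifies convergence under irregular sampling. We determine how much any other analysis can improve this certificate. Measurements are noise-free, the gains are fixed and stabilizing at a nominal period $T$, and the sampling intervals range over $[T-J,T+J]$. We prove that the true margin on the jitter $J$ is always less than $\sqrt3$ times the certified one, and that $\sqrt3$ cannot be lowered. The main tool is an impulse response bound derived from the Blaschke–Santaló inequality. We also compute the low-gain limit of the ratio at every fixed pole angle. This limit is discontinuous at every rational multiple of $\pi$, so the set of admissible gains and jitters is not definable in any o-minimal structure.

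## I. Introduction

Nonlinear observers on $SO(3)$ recover the attitude of a rigid body from gyroscope and vector measurements, with almost global asymptotic stability (AGAS) [1]. In practice, the aiding sensors deliver samples slowly and at irregular times. Hybrid observers for this situation were designed in [2] for vector measurements, and by Wang and Tayebi [3] for vector and linear velocity measurements. The guarantee in [3, Theorem 2] rests on an LMI of the type introduced in [4]. That LMI asks for one quadratic Lyapunov function for all sampling intervals, so it is only a sufficient condition. When it fails, a designer does not know whether the gains or the analysis are at fault.

The error dynamics of this observer reduce to a planar switched system, for which the LMI is the circle criterion. The criterion was solved in closed form for the same recurrence in [5], in a study of the heavy ball method, and its conservatism in general was raised in [6]. Quadratic norms approximate the growth rate of a planar switched system within a factor $\sqrt2$ [7], but this does not show that any level of jitter causes instability. Exact stability tests for planar systems exist in continuous time [8]. In discrete time, the classification of extremal products in [9] leaves out pairs of matrices with non-real eigenvalues, which are the difficult case here. Numerical evidence points to intricate behavior for such pairs [10].

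In this paper, we compare the jitter margin $J_q$ certified by the LMI with the true margin $J^*$. For all gains that are stabilizing at the nominal period, we show that
$$J_q\le J^*<\sqrt3\,J_q ,$$
and that the constant is optimal. To our knowledge, no sharp comparison of these margins was available. The classical averaging calculation for parametric resonance under square-wave pumping suggests the constant $\pi/2$. We show that this is the low-gain limit exactly when the pole angle is an irrational multiple of $\pi$, while the angle $\pi/3$ gives $\sqrt3$.

It follows that no finite formula of the usual kind describes the admissible gains and jitters. Kozyakin [11] proved that stability of general pairs of $2\times2$ matrices is not semialgebraic (see also [12]). Our statement concerns the matrices of this particular observer and covers all o-minimal structures.

## II. Preliminaries

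### A. Notations and Definitions

We write $x^\times y=x\times y$ for $x,y\in\mathbb R^3$, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. An origin-symmetric convex body $\mathcal B\subset\mathbb R^2$ has area $|\mathcal B|$, norm $\|\cdot\|_{\mathcal B}$ and polar $\mathcal B^\circ=\{z: z^\top x\le1\ \forall x\in\mathcal B\}$. The joint spectral radius (JSR) of a compact set of matrices is $\lim_n\max\|M_n\cdots M_1\|^{1/n}$, where the factors range over the set.

### B. Known Results

We use the following facts.

- **(F1)** The JSR is the infimum of the $\beta$ for which some norm satisfies $\|Mx\|\le\beta\|x\|$ for all $M$ in the set. It is also the supremum, over all $n$ and all products of length $n$, of the $n$-th root of the spectral radius (Rota–Strang and Berger–Wang; see [13]).
- **(F2)** Let $A$ be a real matrix and $b_1,b_2$ real vectors. The matrices $A+\sigma b_1b_2^\top$, $\sigma\in[-\delta,\delta]$, have a common strict quadratic Lyapunov function if and only if $A$ is Schur and $\delta\max_{|z|=1}|b_2^\top(zI-A)^{-1}b_1|<1$ [14].
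- **(F3)** Every origin-symmetric planar convex body satisfies $|\mathcal B||\mathcal B^\circ|\le\pi^2$ (Blaschke–Santaló; see [15]).

## III. Problem Statement

Consider $\dot R=R\omega^\times$ and $\dot v=g+Ra$, where $\omega$ and $a$ are measured continuously. The body-frame velocity $v_m=R^\top v$ and the vectors $b_i=R^\top r_i$, $i=1,\dots,N$, are sampled at times $t_k$. The gravity $g$ and the vectors $r_i$ are constant and known. For $0\le J<T$, a *schedule with jitter $J$* satisfies $0\le t_1\le T+J$ and $|t_{k+1}-t_k-T|\le J$.

The observer of [3] flows between samples and jumps at samples according to
$$
\begin{aligned}
\dot{\hat R}&=\hat R(\omega+k_o\hat R^\top\sigma_R)^\times, & \hat R^+&=\hat R,\\
\dot{\hat v}&=k_o\sigma_R^\times\hat v+\hat g+\hat Ra, & \hat v^+&=\hat v+k_v(\hat Rv_m-\hat v),\\
\dot{\hat g}&=k_o\sigma_R^\times\hat g, & \hat g^+&=\hat g+k_g(\hat Rv_m-\hat v),\\
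\dot{\hat r}_i&=k_o\sigma_R^\times\hat r_i, & \hat r_i^+&=\hat r_i+k_r(\hat Rb_i-\hat r_i).
\end{aligned}
$$
Here $\sigma_R=\sum_{i=1}^{N+1}\rho_i\,\hat r_i\times r_i$, with $r_{N+1}=g$ and $\hat r_{N+1}=\hat g$.

Let $\tilde R=R\hat R^\top$, $\tilde v=v-\tilde R\hat v$, $\tilde r_i=r_i-\tilde R\hat r_i$, $\tilde g=\tilde r_{N+1}$ and $\zeta=(\tilde v,\tilde g,\tilde r_1,\dots,\tilde r_N)$. Then $\dot{\tilde R}=-k_o\tilde R\sigma_R^\times$. A jump followed by a flow of length $\tau$ multiplies $\zeta$ by
$$
\bar M(\tau)=\operatorname{diag}\big(M(\tau)\otimes I_3,\,(1-k_r)I_{3N}\big),\qquad
M(\tau)=\begin{bmatrix}1-k_v-k_g\tau&\tau\\-k_g&1\end{bmatrix}.
$$
The condition of [3, Theorem 2] is the existence of $P>0$ such that
$$
\bar M(\tau)^\top P\bar M(\tau)-P<0,\qquad \forall\,\tau\in[T-J,T+J].\tag{1}
$$

**Assumption 1.** The vectors $r_1,\dots,r_N,g$ are not all collinear, and $k_o,\rho_i>0$. Moreover, $\bar M(T)$ is Schur, that is, $0<k_r<2$, $0<k_v<2$ and $0<k_gT<2(2-k_v)$.

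**Definition 1.** The observer *tolerates* $J$ if both of the following hold:

1. The equilibrium $(\tilde R,\zeta)=(I_3,0)$ is stable, uniformly over schedules with jitter $J$.
2. For each such schedule and each $\zeta(0)$, the error converges to this equilibrium for almost every $\tilde R(0)$. The null set may depend on the schedule and on $\zeta(0)$.

The *true margin* $J^*$ is the supremum of the tolerated $J$. The *certified margin* $J_q$ is the supremum of the $J$ for which (1) is feasible. Our goal is to find the supremum of $J^*/J_q$.

## IV. Main Results

### A. Upper Bound on the True Margin

For $J\ge0$, let $\varrho(J)$ be the JSR of $\{M(\tau):|\tau-T|\le J\}$.

**Proposition 1.** Let Assumption 1 hold and let $0\le J<T$. The observer tolerates $J$ if and only if $\varrho(J)<1$. If $\varrho(J)>1$, some periodic schedule with jitter $J$ makes $\zeta$ unbounded for almost every $\zeta(0)$.

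*Proof:* See Appendix A. ∎

Since $M(0)$ has the eigenvalue $1$, it follows that $J^*=\sup\{J\ge 0:\varrho(J)<1\}$.

Put $d=1-k_v$ and $c_0=1+d-k_gT$. We call the gains *resonant* if $(1+d)|c_0|<4d$. In that case $0<d<1$, and $M(T)$ has eigenvalues $\sqrt d\,e^{\pm i\theta}$, where $c_0=2\sqrt d\cos\theta$ and $\theta\in(0,\pi)$. For $d\ge0$, the following formula for $J_q$ is the bound of [5, Theorem 3] in other variables.

**Lemma 1.** Let Assumption 1 hold. For resonant gains, $J_q=k_v\sin\theta/k_g$. For all other gains, $J_q=J^*=(1+d-|c_0|)/k_g$, and $\varrho(J)>1$ whenever $J>J_q$.

*Proof:* By the block structure, (1) is equivalent to the same LMI for $M(\tau)$. In the coordinates $(\tilde g-k_g\tilde v,\tilde g)$, this matrix becomes
$$\begin{bmatrix}1+d-k_g\tau&-d\\1&0\end{bmatrix}.\tag{2}$$
By (F2),
$$(k_gJ_q)^2=\min_{|z|=1}|z+d/z-c_0|^2=\min_{|x|\le1}\big[4dx^2-2(1+d)c_0x+c_0^2+(1-d)^2\big].$$
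For resonant gains the minimum is interior and equals $k_v^2\sin^2\theta$. Otherwise it is attained at $x=\pm1$. In that case, any $J>J_q$ allows a $\tau$ with $|1+d-k_g\tau|>1+d$, and (2) then has an eigenvalue outside the unit disc. ∎

For resonant gains, define
$$\beta=e^L=d^{-1/2},\quad s=\sinh L,\quad C=\cosh L,\quad c=2\cos\theta,\quad \delta=\beta k_gJ.$$
A fixed diagonal similarity turns the matrices (2) into $\beta^{-1}H(c')$, where
$$H(c')=\begin{bmatrix}c'&-1\\1&0\end{bmatrix},\qquad |c'-c|\le\delta.\tag{3}$$
Thus $\varrho(J)\le1$ means that the JSR of (3) is at most $\beta$. Resonance reads $|\cos\theta|<1/C$, and $J=J_q$ corresponds to $\delta=2s\sin\theta$.

An *impulse response* of (3) is a solution of
$$y_{k+1}=c_ky_k-y_{k-1},\qquad y_0=0,\quad y_1=1,\quad |c_k-c|\le\delta.$$
The next result says that a single large transient already forces exponential instability.

**Proposition 2.** Let $c\in\mathbb R$ and $\delta,L>0$. If the JSR of (3) is at most $e^L$, then every impulse response satisfies
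$$|y_n|\,e^{-nL}\le\frac{\pi\sinh L}{\delta},\qquad n\ge1.$$

*Proof:* See Appendix B. ∎

**Theorem 1.** Under Assumption 1,
$$J_q\le J^*<\sqrt3\,J_q.$$
Moreover, if $\sqrt3J_q\le J<T$, some periodic schedule with jitter $J$ makes $\zeta$ unbounded for almost every $\zeta(0)$.

*Proof:* See Appendix C. ∎

**Remark 1.** Theorem 1 limits every method of analysis, including those based on polynomial, polyhedral or timer-dependent Lyapunov functions. It concerns fixed gains, and does not apply to observers whose gains depend on the measured sampling interval.

### B. Sharpness of the Bound

We now let $k_v$ tend to zero while keeping the pole angle fixed.

**Theorem 2.** Fix $\theta\in(0,\pi)$ and choose $k_gT=2-k_v-2\sqrt{1-k_v}\cos\theta$, with the remaining parameters as in Assumption 1. As $k_v\downarrow0$, the ratio $J^*/J_q$ converges to
$$
\kappa(\theta)=\begin{cases}
\pi/2, & \theta/\pi\text{ irrational},\\
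n\tan\frac{\pi}{2n}, & \theta/\pi\text{ has odd reduced denominator }n,\\
\frac n2\sin\frac\pi n, & \theta/\pi\text{ has even reduced denominator }n.
\end{cases}
$$
In particular $\kappa(\pi/3)=\sqrt3$, so the constant in Theorem 1 is optimal.

*Proof:* See Appendix D. ∎

**Corollary 1.** Fix $T$ and the other parameters. The set of triples $(k_v,k_g,J)$ that satisfy Assumption 1 and for which $J$ is tolerated is not definable in any o-minimal expansion of the real field.

*Proof:* As a function of $\cos\theta$, $\kappa$ is obtained from this set by a supremum, algebraic operations and a limit. These operations preserve definability. Since $\frac n2\sin\frac\pi n<\frac\pi2<n\tan\frac\pi{2n}$, the set $\{\cos\theta:\kappa(\theta)\ne\pi/2\}$ is countably infinite. However, a definable subset of $\mathbb R$ is a finite union of points and intervals. ∎

By [16], this excludes every finite description built from polynomials, $\exp$, $\log$, $\arctan$ and quantifiers over real variables. In particular, no LMI of fixed size with such entries is exact.

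## V. Numerical Examples

The simulation in [3] uses $k_v=0.7$, $k_g=4$ and $T=0.1$. Lemma 1 gives $J_q>0.0997$, while $J^*\le0.1$. For these gains the LMI loses almost nothing.

Now take $k_v=0.02$, $k_g=0.006$, $k_r=0.5$, $T=1$ and $J=0.5$. These gains are resonant and $\sqrt3J_q<0.446$, so Theorem 1 gives a divergent periodic schedule. They also satisfy $k_g(T+J)<1-\sqrt{1-k_v}$, the tuning rule of [3, Proposition 2]. That rule is therefore not sufficient as stated. Its proof infers a common Lyapunov matrix from the stability of each $M(\tau)$ separately.

## VI. Conclusion

For the fixed-gain observer of [3], a better stability analysis can enlarge the certified jitter by a factor arbitrarily close to $\sqrt3$, but never by $\sqrt3$. The extreme case arises at low velocity gain with pole angle $\pi/3$, where the relevant norm is hexagonal. Our proof uses the fact that $\det M(\tau)$ does not depend on $\tau$. We do not know whether the same constant holds for all second-order systems with one time-varying gain.

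## Appendix

### A. Proof of Proposition 1

If $J$ is tolerated, every infinite product of admissible matrices $M(\tau)$ tends to zero. By compactness, there is an $n_0$ such that each of them has a prefix of length at most $n_0$ and norm below $1/2$. Hence $\varrho(J)<1$. If $\varrho(J)>1$, (F1) gives a product with spectral radius above $1$, and repeating it proves the last claim.

Suppose $\varrho(J)<1$. Then $\zeta$ decays exponentially, uniformly over schedules. For the attitude we use the standard linear lift of a Rayleigh quotient flow (compare the explicit solutions in [17]).

In terms of a unit quaternion $\mathbf q$ of $\tilde R$, write $\sum_i\rho_i(r_i-\tilde r_i)^\top\tilde Rr_i=\mathbf q^\top K\mathbf q$, with $K$ symmetric and affine in $\zeta$. The gradient of this function on the sphere is the quaternion product $-2\mathbf q\sigma_R$. Therefore $\dot{\mathbf q}=\frac{k_o}2(K-\mathbf q^\top K\mathbf q\,I_4)\mathbf q$, and $\mathbf q=x/\|x\|$, where
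$$\dot x=\big(-k_o\operatorname{diag}(0,\bar Q)+E(t)\big)x.$$
Here $\bar Q=\sum_i\rho_i(\|r_i\|^2I_3-r_ir_i^\top)>0$ and $\|E\|=O(\|\zeta\|)$.

By Gronwall's inequality, a solution started at time $t_0$ stays within $(e^{\int_{t_0}^\infty\|E\|}-1)\|x(t_0)\|$ of the solution with $E=0$. This gives uniform stability and boundedness of $x$. The last three coordinates of $x$ then tend to zero, and the first tends to a linear functional of $x(0)$. Starting from $(1,0,0,0)$ at a large $t_0$ shows that this functional is nonzero. Outside its kernel, $\tilde R\to I_3$. ∎

### B. Proof of Proposition 2

Write $\beta=e^L$. By (F1) and a limit in $L$, we may assume that some symmetric convex body satisfies $H(c')\mathcal B\subset\beta\mathcal B$ for all $|c'-c|\le\delta$.

We have $H(c+\sigma)=H(c)S_\sigma$, where $S_\sigma(x_1,x_2)=(x_1,x_2-\sigma x_1)$. Put $\mathcal D=\beta H(c)^{-1}\mathcal B$. Then $|\mathcal D|=\beta^2|\mathcal B|$, and $S_\sigma\mathcal B\subset\mathcal D$ for $|\sigma|\le\delta$.

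Let $h_1=\max_{\mathcal B}|x_1|$. The body $\mathcal D$ contains each vertical chord of $\mathcal B$, extended by $\delta|x_1|$ at both ends. Integrating over $|x_1|\le h_1$ gives
$$(\beta^2-1)|\mathcal B|\ge2\delta h_1^2.$$
By polarity, $S_\sigma^\top\mathcal D^\circ\subset\mathcal B^\circ$. The same argument with horizontal chords and $h_2=\max_{\mathcal D^\circ}|z_2|$ gives
$$(1-\beta^{-2})|\mathcal B^\circ|\ge2\delta h_2^2.$$
Multiplying the two inequalities and using (F3), we obtain $\delta h_1h_2\le\pi\sinh L$.

Finally, $H(c)e_2=-e_1$, so $h_2=\|e_2\|_{\mathcal D}=\|e_1\|_{\mathcal B}/\beta$. Since $(y_1,y_0)=e_1$, we conclude that $|y_n|\le h_1\beta^{n-1}\|e_1\|_{\mathcal B}=h_1h_2\beta^n$. ∎

### C. Proof of Theorem 1

Feasibility of (1) implies $\varrho(J)<1$, so $J_q\le J^*$. It remains to prove that $\varrho(\sqrt3J_q)>1$. Indeed, a product with spectral radius above $1$ keeps this property when the jitter is slightly reduced, and Proposition 1 then gives both claims.

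By Lemma 1, we may assume the gains are resonant. Conjugation by $\operatorname{diag}(1,-1)$ maps $H(c')$ to $-H(-c')$, so we may also assume $\theta\le\pi/2$. Set
$$\delta=2\sqrt3\,s\sin\theta,\qquad p=c-\delta,\qquad q=c+\delta,\qquad \xi=pq-1.$$

Suppose, for a contradiction, that the JSR of (3) is at most $\beta$. Then every product of $n$ admissible matrices satisfies
$$|\operatorname{trace}|\le2\cosh nL.\tag{4}$$
Let $m$ be the supremum of $|y_n|\beta^{-n}$ over all impulse responses and all $n\ge1$. Since $\pi/(2\sqrt3)=0.90689\ldots$, Proposition 2 gives
$$m\sin\theta<0.907,\qquad\text{and hence}\qquad 1/m>1.102\sin\theta.\tag{5}$$

Applying (4) to $H(q)$ and $H(p)H(q)$ yields
$$q\le2C,\qquad 4s^2+pq=4\big[\cos^2\theta-(3\sin^2\theta-1)s^2\big]\ge0.\tag{6}$$
Together with resonance, the second inequality gives $s<\tan\theta\le C/(\sqrt2s)$. At the two ends of this range, the concave function $\theta\mapsto q/2$ equals
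$$\frac{1+\sqrt3s^2}{C}\qquad\text{and}\qquad\frac{s(\sqrt2+\sqrt3C)}{\sqrt{1+3s^2}}.$$
The first value exceeds $C$. The second does so if $s^2(1+2\sqrt6C)>1$, which holds for $s\ge0.4$. Thus (6) forces $s<0.4$.

We need two estimates for the peak of a damped recurrence.

**Lemma 2.** Let $\lambda>0$ and $0\le t\le2\cosh\lambda$. Let $U_0=0$, $U_1=1$ and $U_{j+1}=tU_j-U_{j-1}$. Then
$$\Big(\sup_jU_je^{-j\lambda}\Big)^{-1}\le2\sinh\lambda+\sqrt{\cosh\lambda\,(2\cosh\lambda-t)}.$$

*Proof:* Write $C'=\cosh\lambda$, $s'=\sinh\lambda$, $h=2C'-t$ and $w_j=U_je^{-j\lambda}$. If $h=0$, then $w_j\to1/(2s')$, which proves the claim.

Otherwise $w_j\to0$, so there is a first $n\ge2$ with $w_{n+1}<w_{n-1}$. The numbers $w_0,\dots,w_n$ are nonnegative. Put
$$E_j=C'^2(w_j-w_{j-1})^2+C'hw_jw_{j-1}.$$
The recurrence $e^\lambda w_{j+1}+e^{-\lambda}w_{j-1}=tw_j$ gives $E_j-E_{j+1}=C's'(w_{j+1}-w_{j-1})^2$. For $j<n$, we also have $\sqrt{E_j}+\sqrt{E_{j+1}}\ge C'(w_{j+1}-w_{j-1})\ge0$. Hence $\sqrt{E_j}+s'(w_j+w_{j-1})$ is nondecreasing for $1\le j\le n$. It equals $1$ at $j=1$.

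Let $w_+$ and $w_-$ be the larger and the smaller of $w_n,w_{n-1}$. From $w_{n+1}<w_{n-1}$ and $w_{n-2}\le w_n$, the recurrence gives $tw_+\le2C'w_-$. So $2C'(w_+-w_-)\le hw_+$, and $E_n\le C'hw_+^2$. Therefore $1\le(\sqrt{C'h}+2s')w_+$. ∎

**Lemma 3.** Let $Z=q\max(1,1-\xi)$ and $u=Z-\beta^3$. Then $6su\le\xi^2$. If $u>0$, then also
$$u^2\le2\chi(1+\chi)(\xi^2-u^2)$$
for every $\chi$ such that $1+\chi\ge\beta m$ (when $\xi\le0$) or $1+\chi\ge m$ (when $\xi>0$).

*Proof:* We may assume $u>0$. Define $Y_j$ as follows.

- If $\xi\le0$, repeat $(c_1,c_2,c_3)=(q,p,q)$ and put $Y_j=(-1)^jy_{3j+1}$.
- If $\xi>0$, repeat $(q,p,p)$ and put $Y_j=(-1)^{j+1}y_{3j-1}$, with $y_{-1}=-1$.

In both cases $Y_0=1$, $Y_1=Z$ and $Y_{j+1}=tY_j-Y_{j-1}$, where $t=Z+(1-\xi^2)/Z$ is minus the trace over one period. Moreover, $W_j=Y_j\beta^{-3j}\le1+\chi$ for $j\ge1$.

Let $k=1-\beta^{-6}$ and $h=1+\beta^{-6}-t\beta^{-3}$. By (4), $h\ge0$. Direct expansion gives
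$$\beta^3Zh=\xi^2-u^2-k\beta^3u.$$
Since $k\beta^3=2\sinh3L\ge6s$, the first claim follows.

The increments $V_j=W_j-W_{j-1}$ satisfy $V_1=u/\beta^3$ and $V_{j+1}=V_j-kV_j-hW_j$. The identity above gives $h+kV_1\le(\xi^2-u^2)/\beta^6$. Put $\Delta=(1+\chi)(\xi^2-u^2)/\beta^6$. While the increments are nonnegative, they decrease, by at most $\Delta$ per step. Summing the first $\lceil V_1/\Delta\rceil$ of them gives $\chi\ge V_1^2/(2\Delta)$, which is the second claim. ∎

We now reach a contradiction in seven cases. Cases 2–5 cover $\theta\ge60^\circ$, that is, $c\le1$. The others cover $\theta<60^\circ$.

**Case 1: $\theta\le40^\circ$.** Write $s=x\sin\theta$, so that $x<1/\cos\theta<1.31$. Using $C\le1+s^2/2$ and $\sec^220^\circ<1.133$, we get
$$0\le2C-q\le(1.133-2\sqrt3x+x^2)\sin^2\theta.$$
This forces $x<1/2$ and $2C-q<1/2$. Hence
$$C(2C-q)\le(1.133-2\sqrt3x+1.25x^2)\sin^2\theta<(1.102-2x)^2\sin^2\theta,$$
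where the difference of the last two quadratics has negative discriminant. Lemma 2 with $(\lambda,t)=(L,q)$ gives $1/m<1.102\sin\theta$, contradicting (5).

**Case 2: $c\le0.64$.** Here $\cos^2\theta\le0.1024$, so (6) gives $s^2<0.0605$ and $C<1.03$. Alternating $q$ and $p$ gives $|y_{2j}|=q|U_j|$, with $t=2-pq$. Lemma 2 with $\lambda=2L$, followed by the Cauchy–Schwarz inequality, yields
$$
\begin{aligned}
\frac q{2m}&\le2sC+\sqrt{(1+2s^2)(\cos^2\theta-1.69s^2)}\\
&\le2.06s+\sqrt{\cos^2\theta-1.48s^2}\le1.71s+1.041\cos\theta.
\end{aligned}
$$
However, (5) gives $q/(2m)>1.102\sin\theta\,(\cos\theta+\sqrt3s\sin\theta)\ge1.044\cos\theta+1.713s$.

**Case 3: $1-2s\le c\le1$.** Here $\delta\ge3s$. Minus the trace of $H(q)H(p)H(q)$ is
$$3c-c^3+c\delta^2+\delta(1-c^2)+\delta^3\ge f(c),$$
where $f(c)=3c-c^3+3s^2(4c-c^3)+3s(1-c^2)+27s^3$. The function $f$ is concave for $c\ge0$, and
$$f(1)=2+9s^2+27s^3,\qquad f(1-2s)=2+9s^2+17s^3-36s^4+24s^5.$$
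For $s<0.4$, both values exceed $2+9s^2+4s^4\ge2\cosh3L$. This contradicts (4).

**Case 4: $0.64\le c\le0.9$ and $c<1-2s$.** The choice $(q,p,q)$ gives $|y_4|=q(2-pq)$. Thus
$$m\sin\theta\ge|\sin4\theta|\Big(1+\frac\delta c\Big)\Big(1+\frac{\delta^2}{2-c^2}\Big)e^{-4s}\ge0.956\,(1+3.43s)(1+6.7s^2)e^{-4s}.$$
Since $s<0.2$, we have $e^{4s}\le1+4s+8s^2+13.2s^3$. Consequently,
$$(1+3.43s)(1+6.7s^2)-0.95e^{4s}\ge0.05-0.55s+10.3s^3>0.$$
So $m\sin\theta>0.908$, contradicting (5).

**Case 5: $0.9\le c<1-2s$.** Put $\eta=1-c$, so that $2s<\eta\le0.1$. Then
$$\beta^3\le e^{3s}\le1+\frac{3s}{1-3s/2}\le1+\frac{3s}c\le\frac qc.$$
Also $\xi<0$ and $|\xi|\ge\eta(1+c)$. Hence
$$u\ge\beta^3(c|\xi|-\eta)\ge\Big(c-\frac1{1+c}\Big)|\xi|\ge0.373|\xi|.$$
By (5), $\beta m\le1.814\,e^{\eta/2}/\sqrt{3+2\eta-\eta^2}$. This bound increases with $\eta$ and is below $1.07$ at $\eta=0.1$. Lemma 3 with $\chi=0.07$ gives $u\le0.362|\xi|$, a contradiction.

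**Case 6: $40^\circ\le\theta<60^\circ$, with $\theta\le57^\circ$ or $s\ge0.065$.** The constant choice $c_k=q$ shows that $m\sin\theta$ is at least each of
$$F_2=q\sin\theta\,e^{-2L},\qquad F_3=(q-1)(q+1)\sin\theta\,e^{-3L}.$$
Both are log-concave in $\theta$, because $q$ is concave in $\theta$.

They are also log-concave in $L$. Each of the factors $q$ and $q\pm1$ has the form $\alpha_0+\alpha_1\sinh L$, with $0\le\alpha_0<3$ and $\alpha_1>2.2$. The second derivative of its logarithm has the sign of $\alpha_0s-\alpha_1$, which is negative for $s\le0.4$.

On a rectangle, the minimum is therefore attained at a corner. The following rectangles cover the case. Values are rounded down and use $e^L=s+\sqrt{1+s^2}$.

| Function | $\theta$ (degrees) | $s$ | Corners at lower $s$ | Corners at upper $s$ |
|---|---|---|---|---|
| $F_2$ | 40–57 | 0–0.12 | 0.984, 0.913 | 0.910, 0.949 |
| $F_2$ | 47–60 | 0.065–0.22 | 0.981, 0.908 | 0.908, 0.929 |
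| $F_2$ | 55–60 | 0.22–0.29 | 0.937, 0.929 | 0.910, 0.913 |
| $F_3$ | 40–47 | 0.12–0.4 | 1.004, 0.910 | 0.971, 1.055 |
| $F_3$ | 47–55 | 0.22–0.4 | 1.022, 0.909 | 1.055, 1.069 |
| $F_3$ | 55–60 | 0.29–0.4 | 1.000, 0.916 | 1.069, 1.032 |

Every entry exceeds $0.907$, contradicting (5).

**Case 7: $57^\circ<\theta<60^\circ$ and $s<0.065$.** This region touches the extremal point of Theorem 2, and here we use schedules of unbounded period.

Fix $s$. On $[57^\circ,60^\circ]$, the quantity $\xi=3-4(1+3s^2)\sin^2\theta$ decreases from a positive value to $-9s^2$, and
$$0.42\le\frac{dq}{d\xi}=\frac{1-\sqrt3s\cot\theta}{4(1+3s^2)\cos\theta}\le\frac12.\tag{7}$$
Let $\mu_0$ be the value of $q$ at $\xi=0$. There $p=1/\mu_0$, so $\sinh\log\mu_0=3s/\sqrt{1+3s^2}$. Comparing with $\sinh3L=3s+4s^3$, we obtain
$$0<3L-\log\mu_0\le8.5s^3.\tag{8}$$

By (7) and $q>1$, we have $Z\ge\mu_0+0.42|\xi|$ for either sign of $\xi$. Since $\beta^3<1.22$, (8) gives $u\ge0.42|\xi|-10.4s^3$. Lemma 3 then implies
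$$6s(0.42|\xi|-10.4s^3)-\xi^2\le0.$$
The left side is concave in $|\xi|$, and it is positive at $|\xi|=27s^3$ and at $|\xi|=2s$. As $\xi>-9s^2$, either $\xi>2s$ or $|\xi|<27s^3$.

If $\xi>2s$, then $u\ge(0.42-5.2s^2)\xi\ge0.398\xi$. But $m<0.907/\sin57^\circ<1.082$, and Lemma 3 with $\chi=0.082$ gives $u\le0.389\xi$. Hence $|\xi|<27s^3$.

Let $\mu=\min(q,1/p)$. If $\xi\le0$, then $\mu=q$, and (7) gives $\log\mu\ge\log\mu_0-|\xi|/2$. If $\xi>0$, then $\mu=q/(1+\xi)$ and $q<1.25$, so (7) gives $\log\mu\ge\log\mu_0-2\xi/3$. With (8) and $L\ge0.999s$, we find
$$\log\mu\ge3L-26.5s^3\ge2.88s.\tag{9}$$
All coefficients in $[1/\mu,\mu]$ are admissible. Repeating $(c_1,c_2,c_3)=(\mu,\mu,1/\mu)$ gives, by induction,
$$y_{3j}=(-1)^{j-1}\mu(\mu^j-\mu^{-j}),\quad y_{3j+1}=(-1)^j\mu^{-j},\quad y_{3j+2}=(-1)^j\mu^{j+1}.$$

Take $n=\lceil0.04/s^2\rceil$. Since $e^{-0.23/s}/s$ increases on $(0,0.065]$, (9) gives
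$$\mu^{-2n}\le e^{-0.23/s}\le0.45s\le1-\mu^{-2}.$$
We may therefore replace $c_{3n}$ by $y_{3n-1}/y_{3n}=\mu^{-1}(1-\mu^{-2n})^{-1}\in[1/\mu,\mu]$. Then $y_{3n+1}=0$ and $y_{3n+2}=-y_{3n}$. So $e_1$ is an eigenvector of a product of length $3n+1$, with an eigenvalue of modulus $\mu^{n+1}(1-\mu^{-2n})$. By (9),
$$
\begin{aligned}
\log\frac{\mu^{n+1}(1-\mu^{-2n})}{\beta^{3n+1}}&\ge2L-26.5(n+1)s^3-0.47s\\
&\ge(1.998-1.06-0.224-0.47)s>0.
\end{aligned}
$$
This contradicts (4) and completes the proof. ∎

### D. Proof of Theorem 2

For small $k_v$, the gains are resonant with pole angle $\theta$. Let $\Lambda(\delta)$ be the logarithm of the JSR of (3), and put $\varepsilon=\delta/\sin\theta$. We will show that
$$\Lambda(\delta)/\varepsilon\to1/(2\kappa(\theta))\qquad\text{as }\delta\downarrow0.\tag{10}$$
Since $\Lambda$ is nondecreasing, (10) gives $\sup\{\delta:\Lambda(\delta)<L\}\sim2\kappa(\theta)L\sin\theta$ as $L\downarrow0$. Dividing by $2s\sin\theta$ proves the theorem.

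In the coordinates $y_k=x_1$, $y_{k-1}=x_1\cos\theta+x_2\sin\theta$, the matrix $H(c)$ is the rotation $U$ through $\theta$. For fixed $n$, the products of length $n$ are
$$U^n\big(I_2+\varepsilon G+O(\varepsilon^2)\big),\qquad G=\sum_{j=0}^{n-1}\sigma_j\,u_j^\perp u_j^\top,\quad|\sigma_j|\le1,$$
where $u_j=U^{-j}e_1$ and $u_j^\perp=U^{-j}e_2$. For a unit vector $x$ at angle $\phi$,
$$\max_\sigma x^\top Gx=S_n(\phi):=\frac12\sum_{j=0}^{n-1}|\sin2(\phi+j\theta)|.$$
Bounding each block in the Euclidean norm, or choosing each block to maximize that norm, gives
$$\varepsilon\min S_n-O(\varepsilon^2)\le n\Lambda\le\varepsilon\max S_n+O(\varepsilon^2).\tag{11}$$
If $\theta/\pi$ is irrational, equidistribution gives $S_n/n\to1/\pi$ uniformly in $\phi$, and (10) follows.

If $\theta/\pi$ has reduced denominator $n$, then $U^n=\pm I_2$. After relabeling and changing signs, $u_j$ has angle $j\pi/n$. The antisymmetric part of $G$ is proportional to $\sum_j\sigma_j$. When this sum vanishes, $G$ is symmetric, and repeating the block gives
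$$n\Lambda\ge\varepsilon\max_{\|x\|=1}x^\top Gx-o(\varepsilon).\tag{12}$$

For even $n$, the function $S_n$ has period $\pi/n$ and equals $\cos(2\phi-\pi/n)/\sin(\pi/n)$ on $[0,\pi/n]$. The maximizing signs satisfy $\sigma_{j+n/2}=-\sigma_j$. So (11) and (12) give $n\Lambda/\varepsilon\to1/\sin(\pi/n)$, as required.

For odd $n$, index the vectors by $|j|<n/2$ and use the norm $\max_j|u_j^\top x|$. Its unit ball is a regular $2n$-gon. By symmetry, it is enough to bound $e_1^\top(I_2+\varepsilon G)x$ on this ball. For small $\varepsilon$, the maximum lies on the edge $x=(1,t)$, $|t|\le\tan\frac\pi{2n}$. On this edge $u_j^\top x\ge0$ for all $j$, and so
$$e_1^\top Gx\le\sum_{|j|<n/2}\Big|\sin\frac{j\pi}n\Big|\Big(\cos\frac{j\pi}n+t\sin\frac{j\pi}n\Big)=\frac12\cot\frac\pi{2n}.$$
Equality holds for $x=e_1$ and $\sigma_j=-\operatorname{sgn}j$, and these $\sigma_j$ sum to zero. With (12), we obtain $n\Lambda/\varepsilon\to\frac12\cot\frac\pi{2n}$. This proves (10). ∎

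## References

[1] R. Mahony, T. Hamel and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] S. Berkane and A. Tayebi, "Attitude estimation with intermittent measurements," *Automatica*, vol. 105, 2019.

[3] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent linear velocity and vector measurements," arXiv:2109.10872, 2021.

[4] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice and S. Tarbouriech, "State estimation of linear systems in the presence of sporadic measurements," *Automatica*, vol. 73, 2016.

[5] V. Ugrinovskii, I. R. Petersen and I. Shames, "Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems," arXiv:2202.02914, 2022.

[6] A. Megretski, "How conservative is the circle criterion?" in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

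[7] V. D. Blondel, Y. Nesterov and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.*, vol. 394, 2005.

[8] M. Balde, U. Boscain and P. Mason, "A note on stability conditions for planar switched systems," arXiv:0809.3768, 2008.

[9] P. Laskawiec, "Partial classification of spectrum maximizing products for pairs of 2×2 matrices," arXiv:2406.16680, 2024.

[10] V. Kozyakin, "Non-Sturmian sequences of matrices providing the maximum growth rate of matrix products," arXiv:2112.00391, 2021.

[11] V. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, 1990.

[12] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[13] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

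[14] A. Packard and J. Doyle, "Quadratic stability with real and complex perturbations," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[16] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[17] S. Berkane and A. Tayebi, "On the design of attitude complementary filters on SO(3)," *IEEE Trans. Autom. Control*, vol. 63, 2018.
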